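\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\trace}{\operatorname{trace}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\title{Node-Based Learning of Two Gaussian Graphical Models\\ with Hidden Perturbed Nodes}
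\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of finding the nodes that are perturbed between two Gaussian graphical models when only $p$ of the variables are measured. The problem arises when gene networks are compared across disease subtypes and some mutated genes lie outside the gene set under study. A single hidden perturbed node can change every edge of the observed network, and estimating its effect takes order $p$ samples. We show that the observed perturbed nodes can be found without estimating that effect, and we determine the sample size required. The networks may be dense. We assume that their eigenvalues are bounded above and below, that the perturbations are not concentrated on a few neighbors, and that each observed perturbed node shows a change of size $\delta$ that the hidden ones do not explain. For a fixed number $r\ge1$ of hidden perturbed nodes, a bounded number of observed ones, and $\delta$ below a constant, the minimax sample size for exact recovery is
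\[
n\asymp\delta^{-2}\,p^{\,1-1/(4r+2)} .
\]
A polynomial-time algorithm that is given the model parameters attains this rate. We also find the price of not knowing $r$: if false discoveries must be avoided when more hidden nodes are perturbed than expected, the exponent becomes $1-1/(4r+4)$. The lower bounds hold even if one of the two observed networks is known and has no edges.
\end{abstract}

\section{Introduction}\label{sec:intro}

A \emph{Gaussian graphical model} (GGM) represents a multivariate normal distribution as a \emph{network}. The \emph{nodes} are the variables, and the \emph{edges} are the non-zero off-diagonal entries of the precision matrix \citep{Lauritzen}. Suppose that the same variables are sampled under two conditions, with precision matrices $\Theta_1$ and $\Theta_2$. \citet{Mohan} proposed to explain the difference between the conditions by a few \emph{perturbed nodes}, so that $\Theta_1-\Theta_2$ is supported on a few rows and the matching columns. In a comparison of two cancer subtypes, a perturbed node is a candidate for a mutated gene. The list of such nodes is often of more interest than either network.

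As a motivating example, take the glioblastoma analysis in that paper. It starts from ten frequently mutated genes and fits the model to a pathway of 34 genes, which contains three of the ten. The other seven are \emph{hidden} from the analysis. If one of them is perturbed, then all of the edges among its observed neighbors can change, and each of those neighbors can look perturbed itself. Batch effects cause the same difficulty. There are two natural responses.
\begin{enumerate}
\item We can ignore the hidden variables and report the nodes whose edges change the most. This confuses a perturbed node with a neighbor of a hidden perturbed node.
\item We can estimate the low-rank contribution of the hidden variables and subtract it. For effects of bounded size, this calls for a number of samples at least proportional to the number $p$ of observed variables.
\end{enumerate}
It is therefore unclear whether perturbed nodes can be found at all in high dimensions, once we admit that not everything has been measured.

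In this paper, we show that they can, and we determine how many samples it takes. Any number of variables may be hidden, as long as at most $r$ of the hidden ones are perturbed. We assume that the observed networks are well conditioned and that the perturbations are spread over more than a few nodes (Definition~\ref{def:model}). We make no sparsity assumption. Let $\delta$ be a lower bound on the part of each observed perturbation that the hidden ones do not explain. For fixed $r$, small $\delta$ and a bounded number of observed perturbed nodes, our results are as follows.
\begin{enumerate}
\item If $r\ge1$ is known, then order $\delta^{-2}p^{1-1/(4r+2)}$ samples per condition are necessary and sufficient to recover the observed perturbed nodes.
\item Suppose that we also require no false discoveries when the number of hidden perturbed nodes exceeds $r$, up to some larger fixed bound. Then order $\delta^{-2}p^{1-1/(4r+4)}$ samples are necessary and sufficient, for every $r\ge0$. The exponent does not depend on the larger bound.
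\end{enumerate}
For constant $\delta$, one hidden perturbed node thus leads to $p^{5/6}$ samples, and two lead to $p^{9/10}$. Guarding against hidden perturbations costs $p^{3/4}$ samples even when none is present. All of these sample sizes are $o(p)$. Hidden nodes that are not perturbed have no effect on the exponent, and neither do additional observed perturbed nodes.

The remaining sections proceed as follows. Section~\ref{sec:background} reviews earlier work. Section~\ref{sec:model} presents the model and a geometric description of the perturbed nodes, and Section~\ref{sec:alg} turns this description into an algorithm. Section~\ref{sec:main} gives the necessary and sufficient conditions on the sample size. We close with a discussion in Section~\ref{sec:disc}. All proofs are collected in the appendices.

\section{Background on Differential Networks and Hidden Variables}\label{sec:background}

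In this section, we review related problems and the sources of our techniques.

\subsection{Learning the Difference Between Two GGMs}

The joint graphical lasso \citep{Danaher} estimates several sparse networks that share most of their edges. \citet{Zhao} estimate $\Theta_1-\Theta_2$ directly, and require only the difference to be sparse. The perturbed-node joint graphical lasso of \citet{Mohan} uses a convex penalty that selects whole rows and columns of the difference, and \citet{Tan} develop a related penalty for hubs in one network. \citet{Mohan} do not study the sample size that their method needs. \citet{YanLevin} give recovery guarantees for node-sparse differences when the network matrices are observed directly with noise, and the low-rank part of their model is shared. In an empirical comparison, \citet{Plaksienko} find networks with hubs to be challenging for existing methods, and ask for theory on the necessary sample size.

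\subsection{GGMs with Hidden Variables}

Integrating out a few hidden variables subtracts a low-rank matrix from the precision matrix. \citet{CPW} use this fact to estimate one network as a sparse matrix plus a low-rank matrix, and \citet{Na} do the same for the difference of two networks. Both estimate the low-rank part, and their guarantees need $n$ to be at least of order $p$. This is inherent in the task: when $n=o(p)$, a dense spike of bounded size in a covariance matrix can be neither estimated nor detected \citep[see, e.g.,][]{JohnstoneLu,Onatski,CaiMaWu}. We know of no earlier recovery guarantee or lower bound for perturbed nodes in the presence of hidden perturbed nodes.

\subsection{Moment Methods with Fewer Samples than Variables}

\citet{KV17,KV18} showed that polynomial functionals of a covariance matrix, such as $\beta^\top\Sigma^k\beta$, can be estimated from $o(p)$ samples by multiplying independent unbiased estimates. Our moment estimates use their idea. The use of moment matrices to study measures with few atoms is classical \citep{Lindsay,WuYang}, as is the selection of coordinates by leverage scores \citep{Drineas}.

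Our lower bound uses the link between tridiagonal matrices and moment matching \citep{GolubWelsch}, and the bidiagonal reduction of Gaussian matrices \citep{DumitriuEdelman,BloemendalVirag}. Related ideas appear in lower bounds for matrix-vector queries \citep{Simchowitz,Chewi}. Those bounds restrict the number of queries that an algorithm may make, whereas ours applies to every function of the data.

\section{Node-Based Learning with Hidden Perturbed Nodes}\label{sec:model}

We observe $n_k$ independent draws from $N_p(0,\Theta_k^{-1})$ for $k=1,2$, and the two samples are independent. Let
\[
n=\min(n_1,n_2),\qquad \Delta=\Theta_1-\Theta_2 .
\]
We write $\|\cdot\|$ for the Euclidean norm and the operator norm. Subscripts by index sets denote subvectors and submatrices.

\subsection{The Model}

Consider two GGMs on the $p$ observed variables and any finite number of hidden ones. Following \citet{Mohan}, suppose that their precision matrices agree outside the rows and columns of the perturbed nodes. Let $S$ be the set of observed perturbed nodes, and let $S^c$ be its complement in $\{1,\ldots,p\}$.

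\begin{proposition}\label{prop:marginal}
Two positive definite matrices $\Theta_1,\Theta_2$ are the observed precision matrices of such a pair of GGMs, with at most $r$ hidden perturbed nodes, if and only if $\Delta_{S^cS^c}$ has at most $r$ positive and at most $r$ negative eigenvalues.
\end{proposition}

We therefore work with a bound $R$ on the rank of $\Delta_{S^cS^c}$. Hidden perturbed nodes give $R=2r$. A batch effect that adds $r$ factors to one of the conditions gives $R=r$.

\begin{definition}\label{def:model}
Let $\kappa\ge2$, $\delta>0$ and integers $s,m\ge1$ be given. The class $\cM(R)$ consists of the triples $(\Theta_1,\Theta_2,S)$ with the following properties. Here $\cH\subseteq\R^{S^c}$ is the column space of $\Delta_{S^cS^c}$, and $U$ ranges over the sets obtained by deleting at most $m$ nodes from $S^c$.
\begin{enumerate}
\item[(A1)] The eigenvalues of $\Theta_1$ and $\Theta_2$ lie in $[1/\kappa,\kappa]$.
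\item[(A2)] $|S|\le s$ and $\dim\cH\le R$.
\item[(A3)] $\|u\|\le\kappa\|u_U\|$ for all $u\in\cH$ and all $U$.
\item[(A4)] $\|\Delta_{Uj}-u_U\|\ge\delta$ for all $j\in S$, all $u\in\cH$ and all $U$.
\end{enumerate}
\end{definition}

Conditions like (A3) and (A4) are needed for $S$ to be identifiable. Without (A3), a hidden node could be a near copy of an observed one. Without (A4), the change at $j$ could be ascribed to the hidden nodes, or to the other endpoints of a few changed edges. Note that (A3) allows a hidden node to act strongly on a particular observed node, provided that it also acts on others. Condition (A4) concerns a whole column, so each individual edge may change by as little as order $\delta/\sqrt p$.

\subsection{A Geometric Description of the Perturbed Nodes}

Let $T$ be a set of nodes and $U=T^c$. In condition $k$, the law of $X_U$ given $X_T$ is $N(B_kX_T,\Gamma_k)$, where $\Gamma_k=((\Theta_k)_{UU})^{-1}$ and $B_k=-\Gamma_k(\Theta_k)_{UT}$. Define
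\begin{equation}\label{eq:Dd}
D=\Gamma_2-\Gamma_1,\qquad d_j=(B_2-B_1)e_j\quad(j\in T).
\end{equation}

\begin{lemma}\label{lem:geometry}
Let $(\Theta_1,\Theta_2,S)\in\cM(R)$, and let $T\supseteq S$ with $|T|\le m$. Then $\rank D\le R$, and the following hold.
\begin{enumerate}
\item[(a)] If $j\in T\setminus S$, then $d_j=Da$ for some $a$ with $\|a\|\le2\kappa^2$.
\item[(b)] If $j\in S$, then there is a $w$ with $Dw=0$, $\|w\|\le\kappa$ and $w^\top d_j\ge\delta$.
\end{enumerate}
\end{lemma}

In other words, a node is perturbed exactly when the change in its regression coefficients lies outside the range of the change in the residual covariance.

\subsection{Why Are Hidden Perturbations Challenging?}

When $n=o(p)$ we cannot estimate the range of $D$, and so Lemma~\ref{lem:geometry} cannot be applied directly. We can, however, estimate the numbers $d_j^\top D^\ell d_j$. These are the moments of the spectral measure of $D$ at $d_j$. The measure has at most $R$ atoms away from zero, and it has an atom at zero exactly when $j$ is perturbed.

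A measure with $R+1$ atoms shares its moments of order $0,\ldots,2R-1$ with a measure that has $R$ atoms. Hence we must go up to order $2R$. That moment is a product of $2R+2$ unknown vectors and matrices. If each has norm of order $\delta$, then the signal is $\delta^{2R+2}$, while a product of independent estimates has variance of order $p^{2R+1}/n^{2R+2}$. The two balance at $n\asymp\delta^{-2}p^{1-1/(2R+2)}$.

Three things are missing from this calculation. We need a small set $T$ that contains $S$, since a perturbed node left outside $T$ increases the rank of $D$. We must handle hidden effects that are much larger than $\delta$. Finally, we must show that no other statistic does better.

\section{Algorithms}\label{sec:alg}

The procedure takes $\kappa,s,\delta,R$ and an error level $\alpha$ as inputs. It has a \emph{standard} version, for which we set $h=R$, and a \emph{guarded} version, for which we set $h=R+1$. We always have $h\ge1$. Put
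\begin{equation}\label{eq:tuning}
\theta=c_0\,p^{1/(4h+4)},\qquad \eps=\theta\delta,\qquad n_0=\lceil C_0\,p/\eps^2\rceil ,
\end{equation}
where $C_0=C_0(\kappa)$ is large and $c_0=c_0(\kappa,R)\le1$ is small.

A \emph{batch} of size $N$ consists of $N$ previously unused observations from each condition. Given $T$, we regress $X_U$ on $X_T$ by least squares within each condition, and divide the residual cross-product matrix by $N-|T|$. In this way a batch yields unbiased estimates $\hat D$ and $\hat d_j$ of the quantities in (\ref{eq:Dd}).

\subsection{Shrinking the Large Hidden Effects}

We first set aside a pilot batch of size $n_0$. For any $T$, let $\tilde D$ and $\tilde d_j$ be the values of (\ref{eq:Dd}) computed from its two sample covariance matrices. If $\eps\ge2\kappa^2$, we instead take $\tilde D=0$ and $\tilde d_j=0$. Define
\begin{equation}\label{eq:M}
M=(I+\tilde D^2/\eps^2)^{-1/2}.
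\end{equation}
Multiplication by $M$ shrinks the directions in which $D$ is large enough to be seen, and it preserves rank. When $n_0$ is much smaller than $p$, we simply have $M=I$.

\subsection{Screening for Candidate Nodes}

Algorithm~\ref{alg:screen} builds the set $T$. Each round shortlists the rows of $DM$ with large norm, and keeps those with large leverage. We use several rounds because one perturbed node can mask another until we condition on it.

\begin{algo}[Screening]\label{alg:screen}
Set $T=\emptyset$ and $\eta=\delta^2/(72\kappa^4s)$. Repeat the following steps $s$ times, with $U$ and $M$ computed from the current $T$.
\begin{enumerate}
\item Obtain $\hat D_1,\ldots,\hat D_4$ from four batches of size $\lceil n_0/s\rceil$.
\item Let $W=\{i\in U:(\hat D_1M^2\hat D_2)_{ii}\ge2\eta\}$.
\item Take the symmetric part of $(\hat D_3M^2\hat D_4)_{WW}$. Let $\Pi$ be the orthogonal projection onto the span of its eigenvectors with eigenvalues above $\eta$.
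\item Add to $T$ every $i\in W$ with $\Pi_{ii}\ge1/(4\kappa^4s)$. If $|T|>16\kappa^4s^3$, stop and declare failure.
\end{enumerate}
\end{algo}

\subsection{Testing the Candidates}

Let $\tau=\delta/(112\cdot3^R\kappa^3)$, and let $\cQ$ be the set of polynomials
\[
q(x)=1+\sum_{i=1}^Rq_i\,(x/\tau)^i,\qquad |q_i|\le\binom Ri .
\]
For numbers $\mu=(\mu_0,\ldots,\mu_{2h})$ and a polynomial $f(x)=\sum_{\ell\le2h}f_\ell x^\ell$, write $\mu[f]=\sum_\ell f_\ell\mu_\ell$. Our test statistic is
\begin{equation}\label{eq:Phi}
\Phi(\mu)=
\begin{cases}
\ \min_{q\in\cQ}\ \mu[q^2]&\text{(standard)},\\[2pt]
\ \max_{q\in\cQ}\ \mu\big[q(x)^2\big(1-x^2/(4\tau^2)\big)\big]&\text{(guarded)}.
\end{cases}
\end{equation}
Suppose that $\mu$ lists the moments of a measure. The standard statistic is large if the measure cannot be accounted for by $R$ atoms away from zero. The guarded statistic is large only if the measure has mass near zero, however many atoms it has.

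\begin{algo}[Moment test]\label{alg:test}
Take $T$ from Algorithm~\ref{alg:screen}, and compute $M$ for this $T$. Do the following for each $j\in T$, using the same batches for all $j$.
\begin{enumerate}
\item Let $\tilde a$ minimize $\|\tilde d_j-\tilde Da\|$ over $\|a\|\le2\kappa^2$. If the minimum exceeds $3\kappa^2\eps$, put $j$ in $\hat S$ and skip the remaining steps.
\item From $2h+2$ batches of size $n_0$, form two independent copies $\hat g,\hat g'$ of $M(\hat d_j-\hat D\tilde a)$ and $2h$ independent copies $\hat K_1,\ldots,\hat K_{2h}$ of $M\hat DM$, one from each batch.
\item Compute $\hat\mu_\ell=\hat g'^\top\hat K_\ell\cdots\hat K_1\hat g$ for $\ell=0,\ldots,2h$. Cast a vote for $j$ if $\Phi(\hat\mu)>\delta^2/(8\kappa^2)$.
\item Carry out Steps 2 and 3 a total of $\lceil4\log(16\kappa^4s^3/\alpha)\rceil$ times, and put $j$ in $\hat S$ if it receives more than half of the votes.
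\end{enumerate}
\end{algo}

The optimization in (\ref{eq:Phi}) is a quadratic program over a box in $R$ variables. The other steps are least squares problems, matrix products and eigendecompositions. For fixed $R$, the run-time is therefore polynomial in $n$ and $p$.

\section{Necessary and Sufficient Conditions on the Sample Size}\label{sec:main}

Throughout this section we assume that
\begin{equation}\label{eq:standing}
s\le p^{1/25},\qquad 16\kappa^4s^3\le m\le p/(\log p)^2 .
\end{equation}
In particular, $m$ may be a constant if $s$ and $\kappa$ are. We write
\[
N_h=\delta^{-2}\,p^{\,1-1/(2h+2)} .
\]

\subsection{Conditions for Exact Recovery}

We begin with a necessary condition, which applies to all estimators regardless of their computational cost.

\begin{theorem}\label{thm:nec}
Let $R\ge1$. There are $c,\delta_0,p_0>0$, depending only on $R$, with the following property. If $p\ge p_0$, $\delta\le\delta_0$ and $n\le cN_R$, then every estimator $\hat S$ satisfies
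\[
\sup_{\cM(R)}\Prob(\hat S\ne S)\ge2/5 .
\]
This remains true if the precision matrix of the larger sample is a known diagonal matrix, and $\Delta_{S^cS^c}$ is known to have $r_+$ positive and $r_-$ negative eigenvalues, for any prescribed $r_++r_-=R$.
\end{theorem}

The next result gives a matching sufficient condition.

\begin{theorem}\label{thm:suff}
Let $1\le R\le2s$, $\delta\le1$ and $0<\alpha\le1/2$. There are $C$ and $p_0$, depending only on $R$ and $\kappa$, with the following property. If $p\ge p_0$ and $n\ge C\log(s/\alpha)\,N_R$, then the standard procedure satisfies
\[
\inf_{\cM(R)}\Prob(\hat S=S)\ge1-\alpha-1/p .
\]
\end{theorem}

Since $s$ is only an upper bound on $|S|$, it can be enlarged to meet the requirement $R\le2s$, subject to (\ref{eq:standing}). Combining the two theorems with Proposition~\ref{prop:marginal}, and taking $r_+=r_-=r$, we obtain our main result.

\begin{corollary}\label{cor:main}
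Fix $\kappa$ and $s\ge r\ge1$. Consider the pairs of GGMs with at most $r$ hidden perturbed nodes whose observed marginals lie in $\cM(2r)$. For large $p$ and $\delta\le\delta_0$, the smallest $n$ at which $S$ can be recovered with probability at least $2/3$, uniformly over these pairs, is within constant factors of $\delta^{-2}p^{1-1/(4r+2)}$.
\end{corollary}

\begin{remark}
The constants do not depend on $\delta$, which may tend to zero at any speed. The rate is therefore sharp both when $n<p$ and when $n>p$. If $s$ grows with $p$ as allowed by (\ref{eq:standing}), the two bounds differ by a factor of order $\log s$.
\end{remark}

\subsection{Conditions When the Number of Hidden Perturbations Is Unknown}

The standard procedure may report an unperturbed node if the rank is larger than we assumed. We now ask for a procedure that recovers $S$ when the rank is at most $R$, and makes no false discoveries when it is larger. Here the case $R=0$ is included.

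\begin{theorem}\label{thm:guard}
Let $R\ge0$ and $R+2\le2s$.
\begin{enumerate}
\item[(a)] There are $c,\delta_0,p_0>0$, depending only on $R$, such that if $p\ge p_0$, $\delta\le\delta_0$ and $n\le cN_{R+1}$, then every estimator satisfies
\[
\sup_{\cM(R)}\Prob(\hat S\ne S)\ge2/5\qquad\text{or}\qquad\sup_{\cM(R+2)}\Prob(\hat S\not\subseteq S)\ge2/5 .
\]
If $R=2r$, the two suprema may be restricted to models with at most $r$ and at most $r+1$ hidden perturbed nodes, respectively.
\item[(b)] Let $\delta\le1$ and $0<\alpha\le1/2$. There are $C$ and $p_0$, depending only on $R$ and $\kappa$, such that if $p\ge p_0$ and $n\ge C\log(s/\alpha)\,N_{R+1}$, then the guarded procedure satisfies
\[
\inf_{\cM(R)}\Prob(\hat S=S)\ge1-\alpha-1/p\qquad\text{and}\qquad\inf_{\cM(2s)}\Prob(\hat S\subseteq S)\ge1-\alpha-1/p .
\]
\end{enumerate}
\end{theorem}

Thus protection against one unexpected hidden perturbed node raises the exponent from $1-1/(4r+2)$ to $1-1/(4r+4)$. Protection against as many as $s$ hidden perturbed nodes in total does not raise it further.

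\section{Discussion}\label{sec:disc}

We have determined the sample size needed to find the observed perturbed nodes of two well-conditioned GGMs when a fixed number of hidden nodes are perturbed as well. The task is easier than estimating the hidden effects by a power of $p$, and that power is set by the number of hidden perturbed nodes. Several questions remain.
\begin{itemize}
\item Our constants are large and grow with $R$, and the procedure needs to know $\kappa$, $s$ and $\delta$. We have not tested it on data. A practical version should avoid sample splitting and calibrate its thresholds from the data.
\item The restriction $s\le p^{1/25}$ and the cubic dependence of $m$ on $s$ come from the screening step. We have not tried to optimize them.
\item The lower bound uses an unperturbed node on which the hidden nodes act strongly. Under an incoherence assumption that excludes such nodes, the rate may be smaller.
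\item We have treated two conditions and Gaussian data. It would be useful to know how the exponent changes when the same nodes are perturbed in many conditions.
\end{itemize}

\appendix

\section{Proofs of Proposition~\ref{prop:marginal} and Lemma~\ref{lem:geometry}}

\begin{proof}[Proof of Proposition~\ref{prop:marginal}]
First integrate out the hidden nodes that are not perturbed. An entry of the resulting Schur complement that joins two unperturbed nodes depends only on entries that join unperturbed nodes. It is therefore the same in both conditions. Now integrate out the hidden perturbed nodes. In condition $k$, this subtracts a matrix $P_kP_k^\top$ with $P_k\in\R^{p\times r}$. Hence
\begin{equation}\label{eq:PP}
\Delta_{S^cS^c}=(P_2P_2^\top-P_1P_1^\top)_{S^cS^c},
\end{equation}
which has at most $r$ eigenvalues of each sign.

Conversely, any matrix with at most $r$ eigenvalues of each sign can be written as in (\ref{eq:PP}). The matrices
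\[
\begin{pmatrix}\Theta_k+P_kP_k^\top&P_k\\P_k^\top&I_r\end{pmatrix},\qquad k=1,2,
\]
are positive definite, agree on $S^c\times S^c$, and have observed precision matrices $\Theta_k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:geometry}]
For every $T$, the eigenvalues of $\Gamma_k$ lie in $[1/\kappa,\kappa]$, and
\begin{equation}\label{eq:identities}
D=\Gamma_1\Delta_{UU}\Gamma_2=\Gamma_2\Delta_{UU}\Gamma_1,\qquad d_j=\Gamma_1\Delta_{Uj}-D(\Theta_2)_{Uj}.
\end{equation}
Since $U\subseteq S^c$, we get $\rank D\le R$.

Let $j\in T\setminus S$. By (A3), the map $u_U\mapsto u_j$, for $u\in\cH$, is a well-defined linear functional of norm at most $\kappa$. So $u_j=a_0^\top u_U$ for some $a_0$ with $\|a_0\|\le\kappa$. Applying this to the columns of $\Delta_{S^cS^c}$ gives $\Delta_{Uj}=\Delta_{UU}a_0$. By (\ref{eq:identities}), part (a) holds with $a=\Gamma_2^{-1}a_0-(\Theta_2)_{Uj}$.

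Let $j\in S$. By (A4), there is a unit vector $w_0$, orthogonal to $\{u_U:u\in\cH\}$, with $w_0^\top\Delta_{Uj}\ge\delta$. Then $\Delta_{UU}w_0=0$, and part (b) holds with $w=\Gamma_1^{-1}w_0$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:nec} and Theorem~\ref{thm:guard}(a)}\label{app:lower}

The hard instances attach node 1 to a chain of unknown directions, and differ only at the far end of the chain. Fix $h\ge1$ and $\zeta\in(0,1]$, and let $J$ be a symmetric tridiagonal matrix of size $h+1$. Let $V\in\R^{(p-1)\times(h+1)}$ be a uniform frame, that is, a uniformly distributed matrix with orthonormal columns. For small $\sigma>0$, draw $n$ observations, independently given $V$, from
\begin{equation}\label{eq:chainmodel}
X_1\sim N(0,1),\qquad X_{-1}\mid X_1\sim N\big(X_1\,\sigma\zeta Ve_1,\ I+\sigma VJV^\top\big).
\end{equation}
Let $\Prob_J$ be the law of the sample, averaged over $V$.

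\begin{proposition}\label{prop:tv}
Let $J^0$ and $J^1$ be symmetric tridiagonal matrices of size $h+1$ with the same leading $h\times h$ block. There are $c,\sigma_0,p_0>0$, depending only on $h,J^0,J^1$, such that $\Prob_{J^0}$ and $\Prob_{J^1}$ are within $1/10$ in total variation whenever $p\ge p_0$, $\sigma\le\sigma_0$ and $n\sigma^2\le c\,p^{1-1/(2h+2)}$.
\end{proposition}

At the largest of these sample sizes, both laws are far from pure noise, so we cannot compare them through pure noise directly. Instead we extract $2h+1$ scalars from the data. We show that their law is almost the same for $J^0$ and $J^1$, and that the rest of the data is close to pure noise. In this appendix, $C$ denotes constants that depend only on $h,J^0,J^1$.

\subsection{A Family of Experiments}

Let $A$ be a symmetric matrix of size $h+1$ with $\|A\|\le1/2$, and let $b\in\R^{h+1}$. Let $\cE(N,\nu,A,b)$ be the law of the following pair $(x,Y)$. Draw a uniform frame $V\in\R^{N\times(h+1)}$. Given $V$, draw $x\sim N(Vb,I+VAV^\top)$, and independently draw $Y\in\R^{\nu\times N}$ with independent $N(0,I+VAV^\top)$ rows.

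\begin{lemma}\label{lem:noise}
Suppose that $\|A\|\le\lambda$, $\|b\|^2\le\lambda\sqrt N$ and $\nu\|A\|^2\le\lambda N$, where $\lambda$ is small enough in terms of $h$. Then $\cE(N,\nu,A,b)$ is within $C\sqrt\lambda$ of the standard Gaussian law in total variation.
\end{lemma}

\begin{proof}
By Pinsker's inequality, replacing the conditional covariance of $x$ by $I$ changes the law by at most $C\lambda$. After this change, let $V'$ be an independent copy of $V$ and put $Q=V^\top V'$. Gaussian integration shows that the $\chi^2$ divergence from the standard Gaussian law satisfies
\[
1+\chi^2=\E\Big[\exp(b^\top Qb)\,\det(I-AQAQ^\top)^{-\nu/2}\Big].
\]
The determinant is at least $(1-\|A\|^2\|Q\|^2)^{h+1}\ge\exp(-2(h+1)\|A\|^2\|Q\|^2)$. Also, $b^\top Qb\le\lambda(1+N\|Q\|^2)$. Hence
\[
1+\chi^2\le e^\lambda\,\E\exp\big((h+2)\lambda N\|Q\|_F^2\big).
\]
Each entry of $Q$ is distributed as a coordinate of a uniform unit vector in $\R^N$, so the even moments of $\sqrt NQ_{ij}$ are at most those of a standard normal variable. By H\"older's inequality over the $(h+1)^2$ entries, the last expectation is at most $(1-2(h+1)^2(h+2)\lambda)^{-1/2}$. Thus $\chi^2\le C\lambda$.
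\end{proof}

\subsection{One Step of the Reduction}

The next lemma reduces an experiment in this family to a smaller one. Given $(A,b)$, let $\xi\sim N(0,I_{h+1})$, and define
\begin{equation}\label{eq:step}
\begin{aligned}
v&=b+(I+A)^{1/2}\xi,&\qquad \beta^2&=\|v\|^2+\chi^2_{N-h-1},&\qquad z&=v/\beta,\\
\gamma&=z^\top Az,& \rho^2&=(1+\gamma)\chi^2_\nu,& P&=(I-zz^\top)^{1/2},
\end{aligned}
\end{equation}
where $\xi$ and the two chi-squared variables are independent. Set
\begin{equation}\label{eq:update}
A^+=P\Big(A-\frac{Azz^\top A}{1+\gamma}\Big)P,\qquad b^+=\frac{\rho\,PAz}{1+\gamma}.
\end{equation}

\begin{lemma}\label{lem:step}
Let $N>h+1$ and $\nu\ge1$. A draw from $\cE(N,\nu,A,b)$ can be generated by applying a fixed map, which does not depend on $(A,b)$, to the following: the lengths $(\beta,\rho)$ from (\ref{eq:step}); a \emph{remainder} with conditional law $\cE(N-1,\nu-1,A^+,b^+)$; and two uniform unit vectors that are independent of everything else. Moreover, $\|A^+\|\le\|A\|$ for every $z$ with $\|z\|<1$.
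\end{lemma}

\begin{proof}
The variables $v=V^\top x$ and $\beta=\|x\|$ have the law in (\ref{eq:step}). The joint law of $(x,V)$ is invariant under orthogonal maps of $\R^N$. So, given $(v,\beta)$, the direction $x/\beta$ is uniform. Given also $x$, the frame $V$ is uniform subject to $V^\top x=v$.

Change coordinates by an orthogonal map that depends only on $x/\beta$ and sends it to $e_1$. The first row of $V$ becomes $z^\top$. The other rows have Gram matrix $P^2$, so they form a matrix $V^+P$, where $V^+$ is a uniform frame in $\R^{N-1}$ that is independent of $(v,x)$.

In the new coordinates, the first column $y$ of $Y$ has law $N(0,(1+\gamma)I_\nu)$ and is independent of $V^+$. Its length $\rho$ has the law in (\ref{eq:step}), and its direction is uniform. Given $y$ and $V^+$, the remaining parts of the rows of $Y$ are independent, and the $i$th has law
\[
N\Big(y_i\,\frac{V^+PAz}{1+\gamma},\ I+V^+A^+(V^+)^\top\Big).
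\]
Multiply on the left by an orthogonal map that depends only on $y/\rho$ and sends it to $e_1$. The first row now has mean $V^+b^+$, and the other $\nu-1$ rows have mean zero. These rows form the remainder, and their law does not depend on the two directions. Undoing the two orthogonal maps recovers $(x,Y)$.

Finally, $I+V^+A^+(V^+)^\top$ is a Schur complement of $I+VAV^\top$. Its eigenvalues therefore lie in $[1-\|A\|,1+\|A\|]$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:tv}}

Put $t=c\,p^{-1/(2h+2)}$ with $c\le1$, and $L=\log p$. Discarding observations cannot increase total variation, so we may take $n=\lfloor tp/\sigma^2\rfloor$. This tends to infinity with $p$.

Let $\rho_0$ be the length of the column of observations of $X_1$, so that $\rho_0^2\sim\chi^2_n$. Rotate the sample so that this column becomes $\rho_0e_1$. The other columns then have law $\cE(p-1,n-1,A_1,b_1)$, with
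\[
A_1=\sigma J,\qquad b_1=\rho_0\sigma\zeta e_1 .
\]
Apply Lemma~\ref{lem:step} $h$ times. This gives states $(A_i,b_i)$ for $i\le h+1$. It expresses the data as a fixed function of the lengths $(\rho_0,\beta_1,\rho_1,\ldots,\beta_h,\rho_h)$, independent uniform directions, and a remainder with parameters $(A_{h+1},b_{h+1})$.

Define an \emph{ideal} law $\bar\Prob_J$ by making two changes: we set $\xi=0$ in every step, and we replace the final remainder by independent standard Gaussians. Bars will denote the ideal quantities.

\medskip\noindent\textbf{Step 1: the ideal laws coincide.}
We claim that for $i\le h$, the vector $\bar b_i$ is supported on the first $i$ coordinates, the matrix $\bar A_i-\sigma J$ is supported on the leading $i\times i$ block, and both are the same functions of the earlier lengths for $J=J^0$ and $J=J^1$. This is true for $i=1$.

Suppose that it is true for some $i\le h$. Then $\bar z_i=\bar b_i/\bar\beta_i$ is supported on the first $i$ coordinates, and $\bar\gamma_i$ involves only the leading $i\times i$ block of $J$. So the conditional laws of $\bar\beta_i$ and $\bar\rho_i$ are the same for $J^0$ and $J^1$. If $i<h$, then, because $J$ is tridiagonal, $\bar A_i\bar z_i$ is supported on the first $i+1$ coordinates and is the same for $J^0$ and $J^1$. Now $P-I$ is a multiple of $zz^\top$. Hence, in (\ref{eq:update}), $b^+$ is a linear combination of $z$ and $Az$, and $A^+-A$ is a linear combination of their outer products. The coefficients depend only on $\|z\|$, $\gamma$ and $\rho$. This proves the claim for $i+1$.

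It follows that all $2h+1$ lengths have the same joint law, and so $\bar\Prob_{J^0}=\bar\Prob_{J^1}$.

\medskip\noindent\textbf{Step 2: the true and ideal lengths are close in total variation.}
Fix $J\in\{J^0,J^1\}$. Run the two chains from the same $\rho_0$, and couple each new pair of lengths maximally. With probability $1-o(1)$, the true chain satisfies
\begin{equation}\label{eq:good}
\|\xi_i\|\le L,\qquad\beta_i^2\ge p/2,\qquad\rho_i^2\le4n\qquad\text{for all }i.
\end{equation}
We show by induction that, as long as (\ref{eq:good}) has held and the lengths have agreed,
\begin{equation}\label{eq:induct}
\|\bar b_i\|\le C\sqrt p\,t^{i/2},\qquad\|b_i-\bar b_i\|\le CL,\qquad\|A_i-\bar A_i\|\le C\sigma L/\sqrt p .
\end{equation}
The case $i=1$ follows from $\sigma\sqrt n\le\sqrt{pt}$. By Lemma~\ref{lem:step}, we always have $\|A_i\|,\|\bar A_i\|\le C\sigma$.

Assume (\ref{eq:induct}) for $i$. Then $\|v_i-\bar b_i\|\le CL$, and so $\big|\|v_i\|^2-\|\bar b_i\|^2\big|\le CL\sqrt{pt}$ for large $p$. A chi-squared density with order $p$ degrees of freedom is unimodal and bounded by $C/\sqrt p$. Thus $\beta_i\ne\bar\beta_i$ with probability at most $CL\sqrt t$.

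If $\beta_i=\bar\beta_i$, then $\|z_i-\bar z_i\|\le CL/\sqrt p$ and $\|\bar z_i\|\le Ct^{i/2}$. In particular, both vectors have norm at most $1/2$. On the region $\|z\|\le1/2$, $\|A\|\le C\sigma\le1/2$, the quantities
\[
\gamma/\sigma,\qquad A^+/\sigma,\qquad b^+/(\rho\sigma)
\]
are Lipschitz functions of $(A/\sigma,z)$, uniformly in $\sigma$. Therefore $|\gamma_i-\bar\gamma_i|\le C\sigma L/\sqrt p$. By Pinsker's inequality, $\rho_i\ne\bar\rho_i$ with probability at most $C\sqrt n\,|\gamma_i-\bar\gamma_i|\le CL\sqrt t$. If $\rho_i=\bar\rho_i$, then the Lipschitz property and $\rho_i\sigma\le2\sqrt{pt}$ give the last two bounds of (\ref{eq:induct}) for $i+1$. The first follows from $\|\bar b_{i+1}\|\le C\rho_i\sigma\|\bar z_i\|$.

Since $L\sqrt t\to0$, with probability $1-o(1)$ all of the lengths agree and (\ref{eq:induct}) holds for $i=h+1$.

\medskip\noindent\textbf{Step 3: the remainder is close to pure noise.}
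On this event,
\[
\|b_{h+1}\|^2\le Cp\,t^{h+1}+CL^2\le Cc\sqrt p+CL^2,\qquad\|A_{h+1}\|\le C\sigma_0,\qquad n\|A_{h+1}\|^2\le Ctp .
\]
Lemma~\ref{lem:noise} applies with $\lambda=C(c+\sigma_0)+o(1)$. So $\Prob_J$ is within $C\sqrt{c+\sigma_0}+o(1)$ of $\bar\Prob_J$. For small $c$ and $\sigma_0$ and large $p$, this is at most $1/20$. Together with Step 1, this proves the proposition. \qed

\subsection{The Hard Instances}

By symmetry, assume that $n=n_2$. Suppose that $J^0$ and $J^1$ are as in Proposition~\ref{prop:tv}, and that
\begin{equation}\label{eq:ranges}
e_1\in\range J^0,\qquad e_1\notin\range J^1 .
\end{equation}
Choose $f$ with $J^0f=e_1$, and choose $\zeta\le1$ with $\zeta\|f\|\le1/2$. Define $\sigma$ by $\sigma\zeta\dist(e_1,\range J^1)=2\delta$, so that $\sigma$ is a constant multiple of $\delta$. Under hypothesis $i\in\{0,1\}$, let condition 2 follow (\ref{eq:chainmodel}) with $J=J^i$. Under both hypotheses, let
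\[
\Theta_1=\operatorname{diag}(1+\omega,1,\ldots,1),\qquad\omega=\sigma\zeta^2f^\top J^0f .
\]
The first sample then carries no information about the hypothesis.

We now check membership in the model. Write $D=\sigma VJV^\top$, $d=\sigma\zeta Ve_1$ and $\Lambda=I-(I+D)^{-1}$. The matrix $\Lambda$ has range $V\range J$, and it has as many positive and negative eigenvalues as $J$. Block inversion gives
\[
\Delta=\begin{pmatrix}\omega-d^\top(I+D)^{-1}d&d^\top(I+D)^{-1}\\(I+D)^{-1}d&\Lambda\end{pmatrix}.
\]
Both precision matrices are within $C\sigma$ of the identity, so (A1) holds for small $\delta_0$. With probability $1-o(1)$, every row of $V$ has squared norm at most $C(\log p)/p$. On this event, since $m\le p/(\log p)^2$,
\begin{equation}\label{eq:spread}
\text{every vector in }\range V\text{ keeps at least $3/4$ of its norm when $m$ coordinates are deleted.}
\end{equation}

Under hypothesis 0, put $a=\zeta Vf$. Then $d=Da$ and $\omega=a^\top Da$. Since $\Lambda=(I+D)^{-1}D$, it follows that
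\[
\Delta=\begin{pmatrix}a^\top\\I\end{pmatrix}\Lambda\begin{pmatrix}a&I\end{pmatrix}.
\]
Take $S=\emptyset$. Then $\cH=\{(a^\top u,u):u\in\range\Lambda\}$, and (A3) follows from $\|a\|\le1/2$ and (\ref{eq:spread}). So the model lies in $\cM(\rank J^0)$.

Under hypothesis 1, take $S=\{1\}$. Then $\cH=\range\Lambda$. The column $(I+D)^{-1}d=d-\Lambda d$ lies in $\range V$, at distance $2\delta$ from $\cH$. By (\ref{eq:spread}), conditions (A3) and (A4) hold. So the model lies in $\cM(\rank J^1)$. Under either hypothesis, $\Delta_{S^cS^c}$ has as many positive and negative eigenvalues as $J$.

If $n\le cN_h$ for a small enough $c$, Proposition~\ref{prop:tv} shows that every estimator satisfies
\[
\Prob_{J^0}(\hat S\ne\emptyset)+\Prob_{J^1}(\hat S\ne\{1\})\ge9/10 .
\]
The frames that violate (\ref{eq:spread}) contribute $o(1)$. Hence, for large $p$, there is either a model in $\cM(\rank J^0)$ with $\Prob(\hat S\not\subseteq S)\ge2/5$, or a model in $\cM(\rank J^1)$ with $\Prob(\hat S\ne S)\ge2/5$. It remains to choose the two matrices.

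\begin{proof}[Proof of Theorem~\ref{thm:nec}]
Let $J_*$ be the $R\times R$ tridiagonal matrix with off-diagonal entries $1$, and with $r_+$ diagonal entries equal to $3$ followed by $r_-$ equal to $-3$. It stays strictly diagonally dominant as its off-diagonal entries are scaled to zero. So it is invertible, with $r_+$ positive and $r_-$ negative eigenvalues. Take $h=R$ and
\begin{equation}\label{eq:J}
J^0=\begin{pmatrix}J_*&0\\0&0\end{pmatrix},\qquad
J^1=\begin{pmatrix}J_*&e_R\\e_R^\top&(J_*^{-1})_{RR}\end{pmatrix}.
\end{equation}
In both matrices the Schur complement of $J_*$ is zero, so both have $r_+$ positive and $r_-$ negative eigenvalues. Clearly $e_1\in\range J^0$. The kernel of $J^1$ is spanned by $(-J_*^{-1}e_R,1)$, whose first coordinate is $\pm1/\det J_*\ne0$. Thus (\ref{eq:ranges}) holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:guard}(a)]
Let $J_{**}$ be the second matrix in (\ref{eq:J}), or the $1\times1$ zero matrix if $R=0$. Take $h=R+1$ and
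\[
J^0=\begin{pmatrix}J_{**}&e_{R+1}\\e_{R+1}^\top&0\end{pmatrix},\qquad
J^1=\begin{pmatrix}J_{**}&0\\0&0\end{pmatrix}.
\]
As before, $J^1$ has rank $R$ and $e_1\notin\range J^1$. The Schur complement of $J_*$ in $J^0$ is $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. So $J^0$ is invertible, with $r_++1$ positive and $r_-+1$ negative eigenvalues, and (\ref{eq:ranges}) holds. The last assertion follows from Proposition~\ref{prop:marginal} with $r_+=r_-=r$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:suff} and Theorem~\ref{thm:guard}(b)}\label{app:upper}

In this appendix the model is any member of $\cM(2s)$, unless stated otherwise. Thus $\rank\Delta\le4s$. Constants $C$ depend only on $\kappa$ and $R$. We choose $C_0$ first, then $c_0$, and then $p_0$. We may assume that $1\le\theta\le p^{1/8}$, so that $\delta\le\eps$.

\subsection{Concentration and the Pilot Estimates}

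We use the following bound \citep{DavidsonSzarek}. If $Z$ is a $\nu\times k$ standard Gaussian matrix, then with probability at least $1-2e^{-x}$,
\begin{equation}\label{eq:DS}
\big|\,\|Zu\|-\sqrt\nu\,\big|\le\sqrt k+\sqrt{2x}\qquad\text{for all unit vectors }u .
\end{equation}

\begin{lemma}\label{lem:wishart}
Let $\hat\Gamma$ be the sample covariance of $\nu$ independent $N(0,\Gamma)$ vectors of dimension at most $p$, with $\|\Gamma\|\le\kappa$. Let $F_1,F_2$ be fixed matrices with at most $k$ columns, and suppose that $k+x\le\min(\nu,p)$. With probability at least $1-Ce^{-x}$,
\[
\|F_1^\top(\hat\Gamma-\Gamma)F_2\|\le C\|F_1\|\|F_2\|\sqrt{(k+x)/\nu},\qquad\|(\hat\Gamma-\Gamma)F_2\|\le C\|F_2\|\sqrt{p/\nu}.
\]
\end{lemma}

\begin{proof}
After whitening, we may take $\Gamma=I$ and $\hat\Gamma=Z^\top Z/\nu$. The first bound follows from (\ref{eq:DS}) on the span of the columns of $F_1$ and $F_2$. For the second, split $Z$ into its part $Z_1$ on the column space of $F_2$ and its part $Z_2$ on the orthogonal complement. It remains to bound $Z_2^\top Z_1/\nu$. Given $Z_1$, this is distributed as a standard Gaussian matrix with at most $p$ rows and $k$ columns, multiplied by $(Z_1^\top Z_1)^{1/2}/\nu$. By (\ref{eq:DS}), its norm is at most $C\sqrt{p/\nu}$.
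\end{proof}

With probability at least $1-4e^{-p}$, the pilot estimates satisfy
\begin{equation}\label{eq:pilot}
\|\tilde D-D\|\le\eps,\qquad\|\tilde d_j-d_j\|\le\eps\qquad\text{for all $T$ and all $j\in T$.}
\end{equation}
If $\eps\ge2\kappa^2$, this holds because $\|D\|\le\kappa$ and $\|d_j\|\le2\kappa^2$. Otherwise, (\ref{eq:DS}) shows that both sample covariance matrices have error at most $C\eps/\sqrt{C_0}$ in operator norm. Regression coefficients and Schur complements are Lipschitz functions of a covariance matrix with eigenvalues in $[1/(2\kappa),2\kappa]$, with a constant that depends only on $\kappa$. So (\ref{eq:pilot}) holds if $C_0$ is large.

From now on we condition on a pilot batch that satisfies (\ref{eq:pilot}). By (\ref{eq:M}), we have $\|M\tilde D\|\le\eps$ and $\|M^{-1}w\|^2=\|w\|^2+\|\tilde Dw\|^2/\eps^2$. Hence, for every $T$ and $w$,
\begin{equation}\label{eq:Mbounds}
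\|M\|\le1,\qquad\|MD\|\le2\eps,\qquad\|M^{-1}w\|\le2\|w\|+\|Dw\|/\eps .
\end{equation}

\subsection{Analysis of Algorithm~\ref{alg:screen}}

\begin{lemma}\label{lem:screen}
For $p\ge p_0$, with probability at least $1-1/(2p)$, Algorithm~\ref{alg:screen} returns a set $T\supseteq S$ with $|T|\le16\kappa^4s^3$.
\end{lemma}

\begin{proof}
Consider one round, and condition on the earlier ones. Let $G=DM^2D$. By (\ref{eq:identities}) and (\ref{eq:Mbounds}), we have $\rank G\le4s$ and $\trace G\le16s\eps^2$.

\emph{Estimation error.} Each residual covariance estimate is distributed as the sample covariance of $\nu=\lceil n_0/s\rceil-|T|$ independent Gaussian vectors. For large $p$, we have $\nu\ge p/(s\eps^2)\ge p^{3/4}/s$. Let $F$ consist of $k\le Cs^2p^{1/4}$ fixed columns of the identity matrix, and take $x=p^{1/4}$. Then $k+x\le\min(\nu,p)$. Write
\[
F^\top(\hat D_1M^2\hat D_2-G)F=F^\top(\hat D_1-D)M^2\hat D_2F+F^\top DM^2(\hat D_2-D)F .
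\]
By Lemma~\ref{lem:wishart} and (\ref{eq:Mbounds}), we have $\|M^2\hat D_2F\|\le C\sqrt s\,\eps$. Apply the lemma to both terms, conditioning on $\hat D_2$ for the first. With probability at least $1-Ce^{-x}$, the norm of their sum is at most
\begin{equation}\label{eq:Gerr}
Cs\eps^2\sqrt{(k+x)/p}\ \le\ Cs^2p^{-1/8}\delta^2\ \le\ \eta .
\end{equation}
The last step holds for large $p$ because $s^3\le p^{3/25}$.

First use (\ref{eq:Gerr}) for each single coordinate. It shows that $W$ contains every $i$ with $G_{ii}\ge3\eta$, and that $G_{ii}\ge\eta$ for all $i\in W$. Thus $|W|\le16s\eps^2/\eta\le Cs^2p^{1/4}$. Since $\hat D_3$ and $\hat D_4$ are independent of $W$, we can use (\ref{eq:Gerr}) again to see that the matrix in Step 3 is within $\eta$ of $G_{WW}$. By Weyl's inequality and the definition of $\Pi$,
\begin{equation}\label{eq:Pi}
\rank\Pi\le4s,\qquad\|(I-\Pi)G_{WW}(I-\Pi)\|\le2\eta .
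\end{equation}
Because $\trace\Pi\le4s$, the round adds at most $16\kappa^4s^2$ nodes.

\emph{Progress.} Suppose that $S'=S\setminus T$ is not empty. We show that the round adds a node of $S'$. Let $U_0=U\setminus S'$. By (A4), there is a unit vector $w_0$, supported on $U_0$ and orthogonal to $\{u_{U_0}:u\in\cH\}$, such that $b=\Delta_{UU}w_0$ has norm at least $\delta$. The orthogonality implies that $b$ is supported on $S'$.

Put $w=\Gamma_2^{-1}w_0$ and $y=Dw=\Gamma_1b$. Then $\|y\|\le\kappa\|b\|$ and $b^\top y\ge\|b\|^2/\kappa$. So there is a $j\in S'$ with
\[
|y_j|\ge\frac{\|b\|}{\kappa\sqrt s}.
\]
We have $y=DMw'$ with $w'=M^{-1}w$, and (\ref{eq:Mbounds}) gives $\|w'\|\le2\kappa+\kappa\|b\|/\eps\le3\kappa\|b\|/\delta$. Hence $G_{jj}\ge y_j^2/\|w'\|^2\ge8\eta$, and so $j\in W$. By (\ref{eq:Pi}),
\[
\|(I-\Pi)y_W\|\le\sqrt{2\eta}\,\|w'\|\le\frac{\|b\|}{2\kappa\sqrt s}.
\]
It follows that
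\[
\frac{\|b\|}{2\kappa\sqrt s}\le|(\Pi y_W)_j|\le\sqrt{\Pi_{jj}}\;\kappa\|b\| .
\]
So $\Pi_{jj}\ge1/(4\kappa^4s)$, and $j$ is added.

After $s$ rounds we therefore have $T\supseteq S$ and $|T|\le16\kappa^4s^3$. The total failure probability is at most $Csp\exp(-p^{1/4})\le1/(2p)$.
\end{proof}

\subsection{Analysis of Algorithm~\ref{alg:test}}

Condition on a set $T$ as in Lemma~\ref{lem:screen}, and fix $j\in T$. Since $|T|\le m$, Lemma~\ref{lem:geometry} applies.

If $j\notin S$, then Lemma~\ref{lem:geometry}(a) and (\ref{eq:pilot}) show that the minimum in Step 1 is at most $(1+2\kappa^2)\eps\le3\kappa^2\eps$. So Step 1 makes no error. Suppose that we go on to Step 2. Then $\|d_j-D\tilde a\|\le6\kappa^2\eps$. Put
\[
g=M(d_j-D\tilde a),\qquad K=MDM,\qquad\mu_\ell=g^\top K^\ell g .
\]
We have $\|g\|\le6\kappa^2\eps$ and $\|K\|\le2\eps$, and $\mu[f]=g^\top f(K)g$.

\begin{lemma}\label{lem:gap}
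On $\cM(R)$, both versions of the statistic satisfy
\[
\Phi(\mu)\le\frac{\delta^2}{16\kappa^2}\quad\text{if }j\notin S,\qquad\Phi(\mu)\ge\frac{3\delta^2}{16\kappa^2}\quad\text{if }j\in S .
\]
For the guarded version, the first bound holds on all of $\cM(2s)$.
\end{lemma}

\begin{proof}
Every $q\in\cQ$ satisfies $q(0)=1$ and $|q(x)|\le(1+|x|/\tau)^R$. On $\cM(R)$ we have $\rank K\le R$. In that case $\cQ$ contains the polynomial $q_*(x)=\prod(1-x/\lambda)$, where the product is over the eigenvalues $\lambda$ of $K$ with $|\lambda|>\tau$.

Let $j\notin S$, and take $a$ from Lemma~\ref{lem:geometry}(a). Then $g=Ka'$ with $a'=M^{-1}(a-\tilde a)$. By (\ref{eq:Mbounds}), $\|a'\|\le8\kappa^2+6\kappa^2=14\kappa^2$. For the standard version on $\cM(R)$,
\[
\Phi(\mu)\le\|q_*(K)Ka'\|^2\le(2^R\tau\cdot14\kappa^2)^2\le\frac{\delta^2}{16\kappa^2}.
\]
For the guarded version, the function $x^2q(x)^2(1-x^2/(4\tau^2))$ is nonpositive for $|x|\ge2\tau$, and is at most $(2\tau\cdot3^R)^2$ elsewhere. So, whatever the rank of $K$,
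\[
\Phi(\mu)\le(2\tau\cdot3^R\cdot14\kappa^2)^2=\frac{\delta^2}{16\kappa^2}.
\]

Let $j\in S$, and take $w$ from Lemma~\ref{lem:geometry}(b). The vector $w'=M^{-1}w$ satisfies $Kw'=0$, $w'^\top g\ge\delta$ and $\|w'\|\le2\kappa$. Hence $\|q(K)g\|\ge\delta/(2\kappa)$ for every $q\in\cQ$. This proves the bound for the standard version. The vector $q_*(K)g$ lies in the span of the eigenvectors with eigenvalues in $[-\tau,\tau]$. So the guarded statistic is at least $\frac34\|q_*(K)g\|^2\ge3\delta^2/(16\kappa^2)$.
\end{proof}

\begin{lemma}\label{lem:var}
For $\ell\le2h$, we have $\E\hat\mu_\ell=\mu_\ell$ and $\Var\hat\mu_\ell\le C\eps^{2\ell+4}/p$.
\end{lemma}

\begin{proof}
The factors of $\hat\mu_\ell$ are independent and unbiased, which gives the mean.

Let $\mathbf X_T$ be the design matrix of a batch in condition $k$. Given $\mathbf X_T$, the least squares estimate of $B_ke_j$ is unbiased, with covariance $((\mathbf X_T^\top\mathbf X_T)^{-1})_{jj}\Gamma_k$. By the formula for the mean of an inverse Wishart matrix, its unconditional covariance has norm at most $\kappa^2/(n_0-|T|-1)$. For unit vectors $u,v$, the residual covariance estimate satisfies $\Var(u^\top\hat\Gamma_kv)\le2\kappa^2/(n_0-|T|)$. Recall that $\|M\|\le1$ and $\|\tilde a\|\le2\kappa^2$. So, if $C_0$ is large,
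\begin{equation}\label{eq:onefactor}
\Var(u^\top\hat g)\le\eps^2/p,\qquad\Var(u^\top\hat K_iv)\le\eps^2/p .
\end{equation}

Let $y_0=\hat g$ and $y_i=\hat K_iy_{i-1}$. Put $a_i=\E\|y_i\|^2$ and $b_i=\sup_{\|u\|=1}\Var(u^\top y_i)$. Then $a_0\le C\eps^2$ and $b_0\le\eps^2/p$. Conditioning on $y_{i-1}$, and using (\ref{eq:onefactor}) and $\|K\|\le2\eps$, we obtain
\[
a_i\le5\eps^2a_{i-1},\qquad b_i\le4\eps^2b_{i-1}+(\eps^2/p)\,a_{i-1}.
\]
Thus $a_\ell\le C\eps^{2\ell+2}$ and $b_\ell\le C\eps^{2\ell+2}/p$. Conditioning on $y_\ell$ gives $\Var\hat\mu_\ell\le\|g\|^2b_\ell+(\eps^2/p)a_\ell$, and the lemma follows.
\end{proof}

We can now finish both proofs. The constant in Lemma~\ref{lem:var} does not depend on $c_0$. Since $\theta\ge1$, the lemma and (\ref{eq:tuning}) give
\[
\Var\big(\hat\mu_\ell/\delta^{\ell+2}\big)\le C\theta^{4h+4}/p=Cc_0^{4h+4}\qquad(\ell\le2h).
\]
Each polynomial in (\ref{eq:Phi}) has degree at most $2h$, and its coefficient of $x^\ell$ is at most $C\delta^{-\ell}$ in absolute value. Therefore
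\[
|\Phi(\hat\mu)-\Phi(\mu)|\le C\delta^2\sum_{\ell\le2h}\frac{|\hat\mu_\ell-\mu_\ell|}{\delta^{\ell+2}} .
\]
If $c_0$ is small, Chebyshev's inequality shows that this is less than $\delta^2/(16\kappa^2)$ with probability at least $9/10$. So in every case covered by Lemma~\ref{lem:gap}, each vote is correct with probability at least $9/10$. By Hoeffding's inequality, the majority decision is wrong with probability at most $\alpha/(16\kappa^4s^3)$. A union bound over $j\in T$, together with (\ref{eq:pilot}) and Lemma~\ref{lem:screen}, bounds the total failure probability by $\alpha+1/p$.

The number of observations used from each condition is
\[
n_0+4s\lceil n_0/s\rceil+(2h+2)\,n_0\,\big\lceil4\log(16\kappa^4s^3/\alpha)\big\rceil\ \le\ C\log(s/\alpha)\,N_h .
\]
Taking $h=R$ proves Theorem~\ref{thm:suff}, and taking $h=R+1$ proves Theorem~\ref{thm:guard}(b). \qed

\end{document}
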